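# What Is a Forecast Worth? Tiered Cost Balancing for Metric Matchmaking with I.I.D. Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A platform forms groups of $k$ agents from a single pool. It pays for the time agents wait and for the spread of attributes, such as skill or location, within each group. Demand may surge or collapse at any moment. We ask how much the platform loses by operating without a forecast.

**Methodology/results:** We let $n$ agents arrive at arbitrary fixed times, with attributes drawn independently from one unknown distribution on a complete separable metric space. We give a deterministic rule, Tiered Cost Balancing (TCB), that uses no forecast and has no parameter to tune. Its benchmark is the best policy that knows every arrival time, the distribution, and a prediction of each agent's attribute. Each prediction is exact, except that with probability $\varepsilon$ it is replaced by an independent draw. The expected cost of TCB is within a factor $O(k^2\varepsilon^{-1}\log\log n)$ of this benchmark. For fixed $k$ and $\varepsilon$, the best guarantee previously available was $O(\log n)$. Some prediction error is necessary: for pairs with uniform attributes on an interval, the benchmark can cost $\Omega(\varepsilon\log n/\log\log n)$ times the clairvoyant optimum. The guarantee extends to attribute distributions that drift within a bounded likelihood ratio.

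**Managerial implications:** When the population is stable and only the volume of demand is volatile, forecasts can reduce matchmaking cost by at most a doubly logarithmic factor, for fixed group size and prediction error. Good timing alone does not give this protection. A rule that always matches the closest waiting pair can lose a logarithmic factor.

## 1. Introduction

A matchmaking platform makes two decisions: when to form a group, and whom to put in it. Waiting brings more candidates and therefore closer matches, but only if more agents come. A platform that knew tomorrow's traffic could hold agents before a surge and clear its pool before a lull. A platform without that knowledge has to guess.

Liu, Zhang and Zhang (2026) showed that guessing is cheap when the cost of a match depends only on queue lengths. Their Cost-Balancing (CB) rule matches once accumulated waiting covers the current matching cost. It stays within a factor 2 of a policy that knows every arrival time. In that model agents of a given type are interchangeable, so there is no choice of partner.

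Their gaming experiment does involve this choice. Players have independent random skill ratings, arrive at a fluctuating rate, and are charged for the skill gap of each match. The factor-2 theorem does not apply there, because each match changes the composition of the remaining pool as well as its size. Their appendix shows that no deterministic guarantee is possible when an adversary chooses both attributes and arbitrary match costs. The case between these two results, with arbitrary timing and random attributes, is left open.

We study that case for a single pool with metric costs. The first difficulty is the benchmark. A clairvoyant optimum knows each future attribute exactly, and we show that this alone can be worth a nearly logarithmic factor. The comparison that measures the value of a forecast is with the best policy that has the forecast. We give that policy the entire arrival schedule, together with attribute predictions that may be correct, say, 99% of the time.

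The second difficulty is that one pool contains cheap and expensive matches at once. Our rule therefore keeps a separate waiting account for each order of magnitude of cost. When an account fills, the rule spends its balance on consolidating the pool as far as that balance allows. Whatever remains moves to an account twice as large.

### Our Contributions

1. We introduce Tiered Cost Balancing, a deterministic rule for groups of any size $k$. It uses only distances between agents who have already arrived.

2. We prove that, for i.i.d. attributes and any fixed arrival schedule, TCB is within $O(k^2\varepsilon^{-1}\log\log n)$ of every policy that knows the schedule and has attribute predictions with error probability $\varepsilon$. The bound does not depend on the metric, the distribution, or the variation in the arrival rate. For fixed $k$ and $\varepsilon$, it is exponentially smaller than the previous bound.

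3. We show that both the rule and the benchmark matter. For pairs with uniform attributes on $[0,1]$, closest-pair rules can lose $\Omega(\log n)$. Against the clairvoyant optimum, every policy can lose $\Omega(\log n/\log\log n)$, even if it knows the schedule.

4. We extend the guarantee to independent attributes whose distributions vary within a bounded likelihood ratio.

We do not prove that the factor $\log\log n$ is necessary, and the results do not cover markets in which each group needs one agent from each of several sides.

Section 2 reviews related work. Section 3 gives the model, the algorithm and the main theorem. Section 4 develops the structure of the algorithm's cost. Section 5 proves the theorem and states the two lower bounds. Section 6 treats drift, and Section 7 concludes. The remaining proofs are in the appendix.

## 2. Literature Review

### 2.1. Competitive Ratio Analysis

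For $k=2$ our objective is min-cost perfect matching with delays, introduced by Emek, Kutten and Wattenhofer (2016). Melnyk, Wang and Wattenhofer (2021) introduced the version with larger groups. For adversarial times and attributes, Dufay and Wattenhofer (2026) obtained a deterministic $O(\log^5 n)$ ratio. Ahmadian et al. (2026) improved it to $O(\log n)$, and proved $O(k^2\log n)$ for groups charged by diameter. These bounds hold against the clairvoyant optimum and hence against our benchmark. To our knowledge they were the best available in our setting.

Ashlagi et al. (2017), building on Azar, Chiplunkar and Kaplan (2017), proved a lower bound of $\Omega(\log n/\log\log n)$ for adversarial attributes. Proposition 2 borrows their schedule of shrinking waves and shows that the bound survives for uniform attributes and a known schedule.

### 2.2. Random Attributes and Informed Benchmarks

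Mari et al. (2025) proved constant asymptotic ratios for stationary Poisson arrivals on finite metrics. Their analysis depends on fixed arrival rates. Ascher et al. (2026) obtained an $O(\log^2 n)$ ratio for unknown i.i.d. attributes on the line, in a model with no waiting costs in which matches occur only on arrival.

Comparison with an optimal online policy was studied for maximum-weight matching by Papadimitriou et al. (2021). In our comparison, the competing policy also has far more information than the algorithm.

### 2.3. Simple Policies and Their Analysis

The principle of spending on matches what has been spent on waiting is that of Liu, Zhang and Zhang (2026). Doubling budgets is a standard device, used for example in power management (Augustine, Irani and Swamy 2008) and in merging data structures (Mathieu et al. 2021).

Our rings around clusters are the moats of primal-dual analysis (Goemans and Williamson 1995). Charging to spanning trees, and keeping waiting agents separated in proportion to their age, appear in Dufay and Wattenhofer (2026) and Ahmadian et al. (2026). Working with a second sample is familiar from Garg et al. (2008), and Lemma 6 is a net argument in the style of Haussler and Welzl (1987).

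The new elements are the tiered rule and the charging argument of Lemmas 5 and 7. That argument shows that tiers whose budgets differ by a polylogarithmic factor can be charged to separate parts of the benchmark's cost.

## 3. Model, Algorithm, and Main Results

### 3.1. The Matchmaking Problem

Let $(\mathcal X,d)$ be a complete separable metric space with a Borel probability measure $\mu$. Fix $k\ge2$, and let $n\ge4$ be a multiple of $k$. Agents $1,\dots,n$ arrive at times $t_1\le\dots\le t_n$. Their attributes $x_1,\dots,x_n$ are independent with law $\mu$, and $x_i$ is revealed at time $t_i$.

The times are arbitrary but do not depend on the attributes. By conditioning, the model covers any arrival process independent of the attributes, including Poisson arrivals with a time-varying rate.

At any time a policy may match any $k$ waiting agents. They leave, and the policy pays the diameter of their attributes. Each waiting agent costs one per unit of time. All agents must eventually be matched, and $J^\pi$ denotes the total cost of policy $\pi$. Logarithms are to base 2, and $B(z,u)$ is the open ball of radius $u$ about $z$.

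**Definition 1 (Informed Policy).** Fix $\varepsilon\in(0,1/2]$. Independently for each $i$, let the prediction $\hat x_i$ equal $x_i$ with probability $1-\varepsilon$, and otherwise be a fresh draw from $\mu$. An *informed policy* is given $n$, $\mu$, all arrival times and all predictions in advance. It learns $x_i$ at time $t_i$ and may randomize. We write $\mathrm{OPT}_\varepsilon$ for the infimum of $\mathbb E[J^\pi]$ over informed policies.

An informed policy may ignore the predictions. Thus $\mathrm{OPT}_{1/2}$ is at most the cost of the best policy with a perfect forecast of arrival times alone.

### 3.2. The Tiered Cost-Balancing Algorithm

The algorithm keeps waiting agents in *rooms*. Agent $i$ opens a room at $x_i$ and enters it. Rooms never move, and we identify a room with its location. *Merging* room $v$ into room $w$ transfers the agents of $v$ to $w$ and closes $v$. Whenever a room holds at least $k$ agents, $k$ of them are matched. An empty room stays open until it is merged.

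Time is *busy* when at least two rooms are open. The *age* of a room is the busy time elapsed since it opened.

Each room belongs to a tier $g\in\mathbb Z$, and room $i$ starts in tier $-2\lceil\log i\rceil$. Tier $g$ has budget $2^gD$, where $D$ is the distance between the first two distinct attributes observed. It also has a counter $W_g$, initially zero. During busy time, $W_g$ grows at a rate equal to the number of rooms in tier $g$.

> **Algorithm 1 (Tiered Cost Balancing).** At each time, perform these steps in order.
>
> 1. If some counter has reached its budget, the highest such tier $g$ *fires*:
>    - Let $X$ be the set of open rooms in tiers at most $g$.
>    - List the edges of a minimum spanning tree of $X$ by increasing length. Accept the longest initial segment of total length at most $2^gD$.
>    - In each tree of the accepted forest, merge rooms along the edges, from the leaves toward an arbitrary root.
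>    - Move the roots, called the *survivors*, to tier $g+1$. Reset $W_{g'}$ to zero for all $g'\le g$.
> 2. Open a room for each arriving agent.
> 3. While an open room $v$ has a later-opened open room $w$ with $d(v,w)\le\operatorname{age}(v)$, merge $v$ into $w$.

Until two distinct attributes have appeared, Step 3 leaves only one room open. No busy time passes, so $D$ is known before it is needed. The state at time $\tau$ always means the state after all actions at $\tau$.

### 3.3. Main Result

**Theorem 1.** *There is an absolute constant $C$ such that, for every metric space, distribution and arrival schedule as in Section 3.1, and every $\varepsilon\in(0,1/2]$,*
$$
\mathbb E\big[J^{\mathrm{TCB}}\big]\le\frac{Ck^2}{\varepsilon}\,\log\log n\cdot\mathrm{OPT}_\varepsilon .
$$

TCB uses none of $n$, $\mu$ and $\varepsilon$. In particular, for pairs, knowing the distribution and every arrival time is worth at most a factor $O(\log\log n)$. If groups are charged any cost between their diameter and $\kappa$ times their diameter, the bound holds with an extra factor $\kappa$. The constant $C$ obtained below is large, and we have not tried to reduce it.

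## 4. The Tiered Balancing Principle

This section fixes the attributes and studies the run of TCB. We first reduce its cost to the budgets of certain firings. We then show that each of these firings exhibits many well-separated clusters.

### 4.1. Waiting Pays for Matching

Let $\Delta=\max_{i,j}d(x_i,x_j)$, and let $W$ be the sum of the final ages of all rooms. Step 3 maintains the invariant
$$
d(v,w)>\max\{\operatorname{age}(v),\operatorname{age}(w)\}\quad\text{for distinct open rooms }v,w. \tag{1}
$$
Hence no age exceeds $\Delta$, and $W\le n\Delta$. Eventually one room remains, and it is empty because $k$ divides $n$.

Different firings spend different portions of the accumulated age, so
$$
\text{the budgets of all firings sum to at most }W. \tag{2}
$$
In particular there are finitely many firings.

Let $A(t)$ count arrivals by time $t$, and put $F=\int(A(t)\bmod k)\,dt$. Every policy pays at least $F$ for waiting.

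**Lemma 1.** $J^{\mathrm{TCB}}\le F+3(k-1)W$.

*Proof.* Each room holds at most $k-1$ agents. Waiting therefore costs at most $(k-1)W$ during busy time and at most $F$ at other times.

The merges in Step 3 have total length at most $W$, since each room closes once. By (2), so do the merges in Step 1. Each merge moves at most $k-1$ agents. The members of a group end in the same room, so its diameter is at most the total distance they have moved. Matching therefore costs at most $2(k-1)W$. ∎

The firings of tiers greater than $g$ divide time into intervals, closed on the left and open on the right. We call these *$g$-phases*.

Consider a firing of tier $g$, with budget $b=2^gD$ and room set $X$, and let $I$ be the $g$-phase containing it. Three facts follow from the algorithm.

- **(F1)** Every room of $X$ opened during $I$. Rooms that were open earlier and are still open have tiers above $g+1$.
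- **(F2)** Each survivor stays in tier $g+1$ until it closes or $I$ ends. The total age gained in tier $g+1$ during $I$ is at most $2b$.
- **(F3)** For any $y>0$, at most $2b/y$ rooms of $X$ have age at least $y$ at the firing.

To check (F3), suppose there are $m$ such rooms. After the last of them opens, together they gain age at least $my$. For $g'\le g$, the part gained in tier $g'$ precedes the next reset of $W_{g'}$, because that reset moves all of them above tier $g'$. This part is at most $2^{g'}D$. Summing over $g'\le g$ gives $my\le2b$.

Call an open room $v$ *light* if $\mu(B(v,\operatorname{age}(v)/2))\le1/2$. A room is light for an initial part of its life. By (1), the balls $B(v,\operatorname{age}(v)/2)$ of open rooms are disjoint, so at most one open room is not light.

Call a firing of tier $g$ *costly* if its survivors gain total age at least $2^gD/4$ while light and in tier $g+1$. For each $g$, and each $g$-phase containing a costly firing of tier $g$, *select* one such firing.

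**Lemma 2.** *If $\Sigma$ is the sum of the budgets of the selected firings, then $W\le8\Delta+8\Sigma$.*

*Proof.* If $\Delta=0$, then $W=0$. Otherwise, note that at least two rooms are open during busy time. So at least $W/2$ of the total age is gained while light. We divide this amount into three parts.

Room $i$ gains at most $D/i^2$ in its starting tier, for a total of at most $2\Delta$. Survivors of firings that are not costly account for at most $W/4$, by (2). Survivors of costly firings account for at most $2\Sigma$, by (F2). Thus $W/2\le2\Delta+W/4+2\Sigma$. ∎

### 4.2. What a Costly Firing Reveals

There are two reasons why survivors may wait a long time. They may be far apart, or the budget may have been exhausted by many short edges. The next lemma extracts separated clusters in both cases. Set
$$
L=\lceil\log n\rceil+8,\qquad h=100L,\qquad H=64(L+1)(2h+1),\qquad P=\lceil\log(8H^3)\rceil .
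$$
Then $H\ge192L$ and $P=O(\log\log n)$.

Embed $\mathcal X$ isometrically in a separable Banach space $E$, using the Kuratowski embedding. From now on, sets and balls are taken in $E$.

A *layer* of a firing consists of a *scale* $\rho$, which is a power of two, and some number $K$ of *units*. A unit is a single room or a pair of nonempty subsets of $X$. We call these single rooms and subsets the *clusters* of the layer. A cluster $C$ has a neighborhood and a ring,
$$
N(C)=\{z:d(z,C)<\rho/4\},\qquad R(C)=\{z:\rho/8<d(z,C)<\rho/4\}.
$$
The *weight* of the layer is $\rho K$.

**Lemma 3.** *Consider a selected firing of tier $g$ at time $t$, with budget $b$ and phase $I$. It has a collection of layers, with distinct scales, such that:*

1. *The total weight lies in $[b/16,2b]$, and each layer has weight at least $b/H$.*
2. *Clusters of a layer of scale $\rho$ are at mutual distance at least $\rho$. The rings of all clusters of all the layers are disjoint.*
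3. *In a layer of scale $\rho$, each cluster contains a room of age less than $H\rho$ at time $t$. The phase $I$ contains at least $\rho$ units of busy time after $t$.*
4. *Each layer has one of two types. In type A, each unit is a survivor that stays open, light and in tier $g+1$ for $\rho$ units of busy time after $t$. In type B, each unit is a pair of clusters whose union has diameter at most $H\rho$.*

*Proof.* Let $y_v$ be the age that survivor $v$ gains while light and in tier $g+1$. Then $b/4\le\sum_vy_v\le2b$. Let $\rho^*$ be the length of the first rejected edge, with $\rho^*=\infty$ if there is none. Survivors are at mutual distance at least $\rho^*$. We first build layers of total weight in $[b/8,2b]$, and then prune them.

*Case A: $\rho^*\ge\min\{b/2,\max_vy_v\}$.* Put $z_v=\min\{y_v,\rho^*\}$. Either $z_v=y_v$ for all $v$, or some $z_v=\rho^*\ge b/2$. So $\sum_vz_v\in[b/4,2b]$.

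Let the units at scale $\rho$ be the survivors with $z_v\in[\rho,2\rho)$. The total weight lies in $[b/8,2b]$. Every scale used is at most $\rho^*$, which gives property 2. The inequality $\rho\le y_v$ gives the type A condition and, by (F2), the second part of property 3.

*Case B: $\rho^*<\min\{b/2,\max_vy_v\}$.* The accepted forest has length in $(b/2,b]$. For each power of two $\rho\le\rho^*$, let $m_\rho$ count its edges with length in $[\rho,2\rho)$. Then $\sum_\rho\rho m_\rho\in[b/4,b]$.

Delete from the forest all edges of length at least $\rho$. Every spanning tree edge shorter than $\rho$ was accepted, so the resulting pieces of $X$ are at mutual distance at least $\rho$. Their rings are disjoint and lie in $\{z:\rho/8<d(z,X)<\rho/4\}$. These sets are disjoint for different $\rho$, which gives property 2. The second part of property 3 follows from $\rho<\max_vy_v$.

In each tree of the accepted forest, order the pieces by their first visit in a depth-first tour. Pair the first with the second, the third with the fourth, and so on. A tree that loses $e$ edges yields $\lceil e/2\rceil$ pairs. We may therefore take $\lceil m_\rho/2\rceil$ pairs as the units at scale $\rho$. The total weight lies in $[b/8,b]$.

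The pieces have total diameter at most $b$, and the tours have total length at most $2b$. Hence at each scale the diameters of the units sum to at most $3b$.

*Pruning.* Discard all scales below $b/(64n)$. Since $K\le n$, this loses weight at most $b/32$. At most $L$ scales remain. At each of them, do the following.

- Discard every unit with a cluster whose rooms all have age at least $H\rho$. By (F3), this loses weight at most $2b/H$.
- In Case B, discard every unit of diameter greater than $H\rho$. This loses at most $3b/H$.
- Discard the layer if its weight is now below $b/H$.

These steps lose at most $6Lb/H\le b/32$ in total. Weight at least $b/16$ remains, and all four properties hold. ∎

## 5. Competitive Ratio Analysis

### 5.1. Proof of the Main Theorem

We show that an informed policy must either keep agents near each cluster or match agents across its ring. The main work is to avoid charging the same cost for many tiers. We do this separately for each residue class of tiers modulo $P$, which is the source of the factor $\log\log n$.

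Fix an informed policy $\pi$ of finite expected cost. The pairs $(x,\hat x)$ and $(\hat x,x)$ have the same law. So $\mathbb E[J^\pi]$ is unchanged if **$\pi$ receives $x$ as its prediction and faces agents with attributes $\hat x$**. We run $\pi$ in this way, run TCB on $x$, and condition on $x$. The run of TCB and all its layers are now fixed, while the attributes faced by $\pi$ remain independent and random.

Let $V_{\rm w}$ and $V_{\rm m}$ be the conditional expected waiting and matching costs of $\pi$, and let $V=V_{\rm w}+V_{\rm m}$. For a Borel set $S$, a time $\tau$ and a time interval $T$, define two conditional expectations:

- $\operatorname{hold}(S,\tau)$ is the expected number of agents with attributes in $S$ who are waiting under $\pi$ at time $\tau$.
- $\operatorname{cross}(S,T)$ is the expected number of groups formed by $\pi$ during $T$ that have members both inside and outside $S$.

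**Lemma 4.** *If $x_i\in S$, $\mu(S)\le1/2$ and $\tau\ge t_i$, then*
$$
\operatorname{hold}(S,\tau)+\operatorname{cross}(S,[t_i,\tau])\ge\varepsilon/2 .
$$

*Proof.* In the run of $\pi$, count the agents in $S$ who arrive by $\tau$ and are not matched before $t_i$. The count is $Z+\mathbf 1\{\hat x_i\in S\}$. Here $Z$ is independent of $\hat x_i$, because decisions before $t_i$ do not depend on $\hat x_i$.

The indicator equals one with probability at least $1/2$ and zero with probability at least $\varepsilon/2$. At most one of $Z$ and $Z+1$ is divisible by $k$. So with probability at least $\varepsilon/2$, the count is not divisible by $k$. On that event, a counted agent is still waiting at $\tau$ or has been matched with an agent outside $S$. ∎

Call $S$ *vacant at $\tau$* if $\mu(S)\le1/2$ and $\operatorname{hold}(S,\tau)<\varepsilon/4$. Subsets of vacant sets are vacant. By Lemma 4,
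$$
S\text{ vacant at }\tau,\quad x_i\in S,\quad t_i\le\tau
\quad\Longrightarrow\quad
\operatorname{cross}(S,[t_i,\tau])\ge\varepsilon/4. \tag{3}
$$

The *window* of a layer is the set of busy times at which the busy time elapsed since its firing lies in $[\rho/2,\rho)$. It has measure $\rho/2$ and lies in the phase of the firing. Different layers of the same tier have disjoint windows.

A layer is *held* if, at every time in its window, at least half of its units have no cluster with a vacant neighborhood. Otherwise it is *crossed*. We charge held layers to waiting and crossed layers to matching.

**Lemma 5.** *The held layers have total weight at most $48PV_{\rm w}/\varepsilon$.*

*Proof.* Fix $\tau$ and put $q=\operatorname{hold}(E,\tau)$. Consider the held layers whose windows contain $\tau$. There is at most one per tier. It suffices to show that together they have at most $24Pq/\varepsilon$ units, since integrating over $\tau$ then gives $\sum\rho K/2\le24PV_{\rm w}/\varepsilon$.

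*Type A.* The units are distinct light rooms that are open at $\tau$. A room $v$ in a layer of scale $\rho$ has age at least $\rho/2$, so $N(v)\subseteq B(v,\operatorname{age}(v)/2)$. These neighborhoods are therefore disjoint and have measure at most $1/2$. Each one that is not vacant contributes at least $\varepsilon/4$ to $q$. Hence there are at most $8q/\varepsilon$ units of type A.

*Type B.* Fix a residue class of tiers modulo $P$, and list its type B layers by decreasing tier. Mark the first layer. Mark each later layer whose scale is at most $\rho/(8H)$, where $\rho$ is the scale of the last marked layer.

Let an unmarked layer have parameters $(g',b',\rho',K')$, and let the last marked layer before it have parameters $(g,b,\rho,K)$. By property 1,
$$
K'\le\frac{2b'}{\rho'}\le\frac{16Hb'}{\rho}\le16H^2\,2^{g'-g}K .
$$
Summing over $g'\in\{g-P,g-2P,\dots\}$ gives at most $32H^22^{-P}K\le K$. So the marked layers contain at least half of the units in this class.

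Call a unit *full* if neither of its two neighborhoods is vacant. We process the marked layers in order and build a family $\mathcal Z$ of nonvacant sets. After a layer of scale $\rho$, two invariants hold: members of $\mathcal Z$ are at mutual distance at least $\rho/2$, and $|\mathcal Z|$ exceeds the number of full units processed.

For the first layer, take both neighborhoods of each full unit. Suppose the next marked layer has scale $\rho'\le\rho/(8H)$ and $m$ full units. The union of a unit's two neighborhoods has diameter at most $(H+\tfrac12)\rho'$. Since $(H+\tfrac32)\rho'<\rho/2$, it comes within $\rho'/2$ of at most one member of $\mathcal Z$. Remove these members, at most $m$ in all, and insert the $2m$ new neighborhoods. Both invariants persist.

The members of $\mathcal Z$ are disjoint, so at most one has measure above $1/2$. Each of the others contributes at least $\varepsilon/4$ to $q$. Thus the marked layers have at most $4q/\varepsilon$ full units and at most $8q/\varepsilon$ units. The whole class has at most $16q/\varepsilon$ units.

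Adding type A and the $P$ classes of type B gives $(8+16P)q/\varepsilon\le24Pq/\varepsilon$. ∎

For crossed layers we use one property of the order in which attributes arrive. Call $x$ *$h$-mixed* if the following holds for every agent $p$ and all integers $1\le\ell<m\le n$: at most $h$ agents with indices in $(m-2\ell,m-\ell]$ are strictly closer to $x_p$ than every agent with index in $(m-\ell,m]$.

The next lemma is proved in the appendix. Theorem 1 uses it with $\Gamma=1$.

**Lemma 6.** *Let $\Gamma\ge1$ be an integer. Suppose the $x_i$ are independent, with laws satisfying $\mu_i\le\Gamma\mu_j$ for all $i,j$. Conditionally on any two of the attributes, $x$ fails to be $100\Gamma^2L$-mixed with probability at most $n^{-3}$.*

We also need to divide matching cost among regions of space and time. For each group that $\pi$ forms at time $\tau$, join one member to the others by straight segments in $E\times\{\tau\}$. Let $\nu$ be the conditional expectation of length measure on all these segments. Its total mass is at most $(k-1)V_{\rm m}$. For a 1-Lipschitz function $f$, a Borel set $U\subseteq\mathbb R$ and a time interval $T$,
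$$
\nu(\{f\in U\}\times T)\ge\int_U\operatorname{cross}(\{f<u\},T)\,du. \tag{4}
$$
Indeed, if a group has members inside and outside $\{f<u\}$, its segments contain a point where $f=u$. Since $f$ does not increase length, (4) follows on taking expectations.

**Lemma 7.** *If $x$ is $h$-mixed, the crossed layers have total weight at most $1024P(k-1)V_{\rm m}/\varepsilon$.*

*Proof.* The *territory* of a selected firing is the union of its rings, multiplied by its phase. By (F1) and property 3, every point $(z,\sigma)$ of the territory has $z$ at distance less than the busy length of the phase from some $x_j$ with $t_j$ in that phase.

We construct for each crossed layer a region with three properties:

- (i) It lies in the union of that layer's rings, multiplied by its phase.
- (ii) Its $\nu$-measure is at least $\varepsilon\rho K/512$.
- (iii) In each lower tier, it meets the territories of at most $2H^2$ selected firings.

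*Step 1: exceptional phases.* Choose $\tau$ in the window at which at least $K/2$ clusters have vacant neighborhoods. In each such cluster, choose a room whose age at the firing was less than $H\rho$. Let $s$ be the smallest index of a chosen room, and let $m$ be the last index with $t_m\le\tau$. For $a=0,\dots,L$, set
$$
i_a=\max\{s,\,m-2^a+1\},\qquad Y_a=\{i_a,\dots,m\},\qquad T_a=[t_{i_a},\tau].
$$
Then $i_L=s$. The interval $T_L$ lies in the layer's phase and has busy length at most $(H+1)\rho$.

Put $\delta=\rho/H$. Call a phase of a lower tier *exceptional* if it contains $\tau$ or some $t_{i_a}$, or if it lies in $T_L$ and has busy length at least $\delta$. Each tier has at most $L+2+H(H+1)\le2H^2$ exceptional phases.

A nonexceptional phase that meets $T_a$ lies inside $(t_{i_a},\tau)$. Its busy length is below $\delta$, and its arrivals belong to $Y_a$. Therefore, if $(z,\sigma)$ lies in the territory of a firing with a nonexceptional phase, then
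$$
\sigma\in T_a\quad\Longrightarrow\quad d(z,x_j)<\delta\ \text{ for some }j\in Y_a. \tag{5}
$$

*Step 2: a region inside each ring.* Let $N(C)$ be vacant at $\tau$, and put $f=d(\cdot,C)$. There are two cases.

Suppose first that no $j\in Y_L$ has $f(x_j)\in(10\rho/64,14\rho/64)$. Take the region
$$
\{11\rho/64<f<13\rho/64\}\times T_L .
$$
Since $\delta\le\rho/64$, it avoids all nonexceptional territories by (5). For each level $u$ in this range, $\{f<u\}$ is vacant and contains the chosen room of $C$. By (3) and (4), the region has measure at least $\varepsilon\rho/128$.

Suppose instead that some $p\in Y_L$ has $f(x_p)\in(10\rho/64,14\rho/64)$. Then $B(x_p,\rho/32)\subseteq R(C)$, and we work inside this ball. Put
$$
\varphi=d(\cdot,x_p),\qquad u_a=\min_{j\in Y_a}\varphi(x_j),\qquad u_{-1}=\infty .
$$
The $u_a$ are nonincreasing and $u_L=0$. Let $U_a$ consist of those $u\in(u_a,u_{a-1}]\cap(0,\rho/32)$ such that $|u-\varphi(x_j)|\ge\delta$ for all $j\in Y_a$.

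We bound the length removed by the last condition. Because $x$ is $h$-mixed, at most $h$ agents of $Y_a$ have $\varphi(x_j)<u_{a-1}$. (For $a=0$ there is only one agent.) Each of these removes length at most $2\delta$. All other agents together remove at most $\delta$, at the upper end of the interval. Hence
$$
\sum_{a=0}^L|U_a|\ge\frac{\rho}{32}-(L+1)(2h+1)\delta=\frac{\rho}{64}.
$$

Take the region $\bigcup_a\{\varphi\in U_a\}\times T_a$, whose parts are disjoint. It avoids all nonexceptional territories by (5). For $u\in U_a$, the ball $\{\varphi<u\}$ is vacant and contains some $x_j$ with $j\in Y_a$. By (3) and (4), the region has measure at least $\varepsilon\rho/256$.

The union of these regions, over at least $K/2$ clusters, satisfies (i)–(iii).

*Step 3: dividing the matching cost.* Fix a residue class of tiers modulo $P$, and process its crossed layers by increasing tier. We assign each layer a measure of mass $\varepsilon\rho K/1024$ concentrated on its region, keeping the sum of all assigned measures at most $\nu$.

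Consider the next layer, with tier $g$ and budget $b$. Other layers of tier $g$ have regions disjoint from its region, by (i) and property 2. A firing of tier $g'<g$ has received mass at most $2\cdot2^{g'-g}b\,\varepsilon/1024$. By (iii), the mass already assigned inside the current region is at most
$$
\frac{\varepsilon}{1024}\cdot2H^2\sum_{j\ge1}2\cdot2^{-jP}b
\le\frac{\varepsilon}{1024}\cdot8H^22^{-P}b
\le\frac{\varepsilon}{1024}\cdot\frac bH
\le\frac{\varepsilon\rho K}{1024}.
$$
By (ii), at least $\varepsilon\rho K/1024$ remains unassigned there. We assign the layer the appropriate fraction of that remainder.

The class therefore has total weight at most $1024(k-1)V_{\rm m}/\varepsilon$. Summing over the $P$ classes proves the lemma. ∎

**Proof of Theorem 1.** We first bound $\Delta$, assuming it is positive. Take two attributes at distance $\Delta$. The balls of radius $\Delta/2$ about them are disjoint, so one of them, say $B(x_i,\Delta/2)$, has measure at most $1/2$.

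If this ball is never vacant during $[t_i,t_i+\Delta/2]$, then $V_{\rm w}\ge\varepsilon\Delta/8$. Otherwise (3) applies to $B(x_i,u)$ for every $u\in(0,\Delta/2)$. A group crosses these balls for a set of radii of length at most its diameter, so $V_{\rm m}\ge\varepsilon\Delta/8$. In both cases,
$$
\Delta\le8V/\varepsilon. \tag{6}
$$

If $x$ is $h$-mixed, Lemmas 3, 5 and 7 give $\Sigma/16\le1024P(k-1)V/\varepsilon$. Lemma 2 and (6) then give
$$
W\le\big(64+2^{17}P(k-1)\big)V/\varepsilon .
$$

Let $\mathcal B$ be the event that $x$ is not $h$-mixed. By $W\le n\Delta$, Lemma 6 and (6),
$$
\mathbb E[W\mathbf 1_{\mathcal B}]
\le n\sum_{i<j}\mathbb E[d(x_i,x_j)\mathbf 1_{\mathcal B}]
\le n^{-2}\sum_{i<j}\mathbb E[d(x_i,x_j)]
\le\mathbb E[\Delta]\le\frac{8\,\mathbb E[V]}{\varepsilon}.
$$
Finally, $\mathbb E[V]=\mathbb E[J^\pi]\ge F$. Lemma 1 yields
$$
\mathbb E\big[J^{\mathrm{TCB}}\big]
\le\left(1+\frac{3(k-1)\big(72+2^{17}P(k-1)\big)}{\varepsilon}\right)\mathbb E[J^\pi].
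$$
Since $P=O(\log\log n)$, taking the infimum over $\pi$ completes the proof. ∎

### 5.2. The Fragility of Closest-Pair Rules

In the gaming experiment of Liu, Zhang and Zhang (2026), CB decides when to match using the smallest available skill gap. Their Bubble benchmark matches two players when their growing search intervals meet. When all players arrive together, both rules repeatedly match the closest remaining pair. A theorem of Frieze, McDiarmid and Reed (1990) then has the following immediate consequence.

**Proposition 1.** *Let $k=2$, let $\mu$ be uniform on $[0,1]$, and let all $n$ agents be present at time zero. Every policy that always matches the closest waiting pair has expected cost $\Omega(\log n)\cdot\mathrm{OPT}_\varepsilon$, whatever its timing.*

No tuning of the waiting threshold removes this loss. TCB avoids it by spending each budget on a whole forest of merges.

### 5.3. Why the Benchmark Cannot Be Clairvoyant

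**Proposition 2.** *Let $k=2$ and let $\mu$ be uniform on $[0,1]$. For every integer $r\ge2$, there is a schedule of $n\le4r^{r-1}$ agents on which the clairvoyant optimum has expected cost at most $3$, while $\mathrm{OPT}_\varepsilon\ge\varepsilon r/48$ for every $\varepsilon\in(0,1/2]$. The ratio is therefore $\Omega(\varepsilon\log n/\log\log n)$.*

Thus no policy satisfies Theorem 1 with the clairvoyant optimum as its benchmark, even if it knows the schedule and the distribution. Together, the two results separate accurate predictions from exact ones. At any fixed positive error probability, predictions are worth a factor $O(\log\log n)$. With no error, they can be worth $\Omega(\log n/\log\log n)$.

## 6. Beyond a Fixed Population: Bounded Drift

The mix of agents may change with the time of day. Suppose the attributes are independent, $x_i$ has law $\mu_i$, and
$$
\mu_i(S)\le\Gamma\mu_j(S)\quad\text{for all }i,j\text{ and all Borel sets }S,
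$$
where $\Gamma\ge1$ is an integer. The laws may change at every arrival. An informed policy knows all of them, and the prediction $\hat x_i$ is replaced by a fresh draw from $\mu_i$ with probability $\varepsilon$.

**Proposition 3.** *In this model, for an absolute constant $C'$, the same algorithm satisfies*
$$
\mathbb E\big[J^{\mathrm{TCB}}\big]\le\frac{C'k^2\Gamma}{\varepsilon}\,\log(\Gamma\log n)\cdot\mathrm{OPT}_\varepsilon .
$$

The algorithm does not use $\Gamma$. The assumption restricts only the composition of demand, and the arrival times remain arbitrary.

## 7. Conclusion

Cost balancing can be extended from the timing of matches to the choice of partners. For a single pool with metric costs and i.i.d. attributes, a rule based on realized waiting is within a doubly logarithmic factor of the best informed policy. This holds on every fixed arrival schedule, for fixed group size and prediction error.

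Three questions remain. The first is whether the factor $\log\log n$ can be replaced by a constant. The second is whether a similar guarantee holds under unrestricted drift, where Lemma 6 fails. The third concerns markets with distinct sides. There a room can accumulate many agents of one side, so Lemma 1 no longer applies.

## Appendix A. Remaining Proofs

### A.1. Proof of Lemma 6

Fix $p$, $m$ and $\ell$, and condition on $x_p$ as well as on the two given attributes. The required bound is automatic if $\ell\le100\Gamma^2L$, so assume otherwise.

Put $\theta=16\Gamma L/\ell<1$. Let $u$ be the least radius at which the closed ball about $x_p$ has $\mu_1$-measure at least $\theta$. The open ball of radius $u$ then has $\mu_1$-measure at most $\theta$.

The block $(m-\ell,m]$ contains at least $\ell-3\ge\ell/2$ unconditioned agents. Each lies in the closed ball with probability at least $\theta/\Gamma$. The probability that none does is at most $e^{-8L}$.

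Among the unconditioned agents of $(m-2\ell,m-\ell]$, the number in the open ball has mean at most $\ell\Gamma\theta=16\Gamma^2L$. For a sum $Z$ of independent indicators, the Chernoff bound gives $\Pr(Z\ge z)\le2^{-z}$ whenever $z\ge6\,\mathbb E[Z]$. So this number reaches $96\Gamma^2L$ with probability at most $2^{-96L}$.

Outside these two events, an agent of the earlier block can be strictly closer than every agent of the later block only by lying in the open ball. There are at most $96\Gamma^2L+3\le100\Gamma^2L$ such agents. A union bound over at most $n^3$ triples gives failure probability at most
$$
n^3\big(e^{-8L}+2^{-96L}\big)\le n^{-3}. \qquad ∎
$$

### A.2. Proof of Proposition 1

Sorting the agents and matching consecutive pairs at time zero costs at most $1$, so $\mathrm{OPT}_\varepsilon\le1$. Frieze, McDiarmid and Reed (1990) proved that, for an even number $n$ of independent uniform points in $[0,1]$, repeatedly matching the closest remaining pair gives expected total length $\Theta(\log n)$. A closest-pair policy produces exactly this matching. ∎

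### A.3. Proof of Proposition 2

For $j=1,\dots,r$, let a wave of $m_j=2r^{r-j}$ agents arrive at time $s_j$, where $s_1=0$ and $s_{j+1}=s_j+1/m_j$. Then $2^r\le n\le4r^{r-1}$, so $r=\Omega(\log n/\log\log n)$.

*The clairvoyant optimum.* A clairvoyant policy can realize any perfect matching at its length in the metric $|x-x'|+|t-t'|$, by matching each pair when its later member arrives. The shortest perfect matching is no longer than any spanning tree. To see this, double the tree, shortcut it to a tour, and take the cheaper of the tour's two alternating matchings.

Build a tree by joining the first wave along a path of length at most $1$, and joining each agent of wave $j+1$ to the nearest agent of wave $j$. The attribute distance of such an edge exceeds $u$ with probability at most $(1-u)^{m_j}$, so its mean is at most $1/m_j$. Its time difference is $1/m_j$. The expected length of the tree is at most
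$$
1+\sum_{j<r}\frac{2m_{j+1}}{m_j}\le3 .
$$

*Informed policies.* Use the coupling of Section 5.1, with $E=\mathbb R$. For wave $j$, divide $[0,1]$ into $m_j\ge2$ equal cells. A given cell contains some $x_i$ of that wave in its middle third with probability at least $1-e^{-1/3}>1/4$. Consider such a cell.

If the cell is never vacant during $[s_j,s_{j+1})$, the expected waiting inside it during that period is at least $\varepsilon/(4m_j)$. Otherwise it is vacant at some time $\tau$ of the period. Apply (3) and (4) to the balls $B(x_i,u)$ with $0<u<1/(3m_j)$. The cell multiplied by $[s_j,\tau]$ then has $\nu$-measure at least $\varepsilon/(12m_j)$.

These charges are disjoint across cells and waves, and the total mass of $\nu$ is $V_{\rm m}$. Each wave therefore contributes at least $\varepsilon/48$ in expectation, which gives $\mathrm{OPT}_\varepsilon\ge\varepsilon r/48$. ∎

### A.4. Proof of Proposition 3

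Use $\mu_1$ in place of $\mu$ in the definitions of light rooms and vacant sets. The pair $(x,\hat x)$ is still symmetric, so the coupling of Section 5.1 is available.

If $x_i\in S$ and $\mu_1(S)\le1/2$, then $\hat x_i\in S$ with probability at least $1/2$, and $\hat x_i\notin S$ with probability at least $\varepsilon/(2\Gamma)$. So Lemma 4 holds with $\varepsilon/\Gamma$ in place of $\varepsilon$. Make the same replacement in the definition of vacancy.

Set $h=100\Gamma^2L$, and define $H$ and $P$ by the same formulas. Then $P=O(\log(\Gamma\log n))$, and Lemma 6 applies with this $h$.

Apart from the coupling and Lemmas 4 and 6, the proof of Theorem 1 uses only that $\mu$ is a probability measure. It therefore gives the ratio $O(k^2P\Gamma/\varepsilon)$, as claimed. ∎
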